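\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\code}[1]{\langle#1\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Search}{\operatorname{Search}}
\newcommand{\val}{\operatorname{val}}

\title{Inference in Well-Posed Deep Equilibrium Networks: Equivalence with P-Matrix Complementarity and a Gain-Margin Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We characterize the complexity of computing, to accuracy $2^{-b}$, the state of a well-posed deep equilibrium network (DEQ). For ReLU, tanh, sigmoid, softplus and GELU alike, the problem is polynomial-time equivalent to the P-matrix linear complementarity problem (P-LCP). The reduction to P-LCP accepts any polynomial-time computable activation with bounded slopes. It rests on a compiler that places an arbitrary Boolean circuit inside a feedback loop without losing the P-matrix property.

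Robustness does not remove the difficulty. For every $\varepsilon>0$, the equivalence holds for $n$-neuron networks that stay well posed when their activations are replaced by arbitrary $n^{1-\varepsilon}$-Lipschitz functions. If this gain margin is at least $n/\sqrt{\log n}$, continuation in computable coordinates has polynomial bit cost. The compiler also reduces two problems from outside machine learning to P-LCP: ARRIVAL, and approximating the values of Shapley's stochastic games with boundedly many actions or successors per state.
\end{abstract}

\section{Introduction}
A deep equilibrium network outputs a solution of $x=\varphi(Wx+u)$~\cite{bai}. Much of its theory consists of conditions on $W$ that make this solution unique. The familiar conditions each come with a solver, so uniqueness and efficient inference are usually proved together. Borisevich~\cite{bor} collects these solvers in a continuation framework and bounds their cost in terms of the requested number of bits. His bounds are polynomial when further quantities, such as an inverse Jacobian norm or an inverse contraction gap, are polynomial. His block elimination result shows that such promises can sometimes be dropped, even when the inverse Jacobian is exponentially large.

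This leaves a basic question. What does inference cost when well-posedness is the only promise? For ReLU the answer is classical, because the equilibrium equation is then P-LCP in different notation. No polynomial algorithm for P-LCP is known. A network designer, however, has two further choices. One is the activation. A smooth activation might make inference easier, or it might make it harder, since approximating tanh to $b$ bits takes exponentially many linear pieces. The other is a safety margin. Keeping the weights a constant factor away from the boundary of a contraction test makes iteration fast, and one might expect the same at the boundary of well-posedness.

We show that the activation makes no difference, and that a margin makes none until it is almost linear in the width (Theorem~\ref{thm:main}). Every well-posed network with computable activations reduces to a single P-LCP. Conversely, every P-LCP reduces to a network with any one of the usual activations and with gain margin $n^{1-\varepsilon}$. Thus a polynomial algorithm for tanh networks that tolerate a millionfold amplification of their weights would solve P-LCP, and with it all well-posed networks. The exponent $1$ is the threshold: at margin $n/\sqrt{\log n}$ we prove the inverse bound that continuation needs.

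The first reduction is the main construction. A P-matrix must pass a determinant test at every activation pattern, including patterns that represent no correct computation. An ordinary simulation of a circuit by ReLU units gives no control at those patterns. Our compiler guarantees the required signs at all of them, whatever the circuit does (Theorem~\ref{thm:compile}). It applies to a broad class of monotone nonlinear equations (Theorem~\ref{thm:reduce}), and so enlarges the set of problems known to reduce to P-LCP.

Section~\ref{sec:model} states the results, and Section~\ref{sec:bird} explains the compiler informally. Sections~\ref{sec:compile}--\ref{sec:large} prove the three parts of the main theorem. Section~\ref{sec:ext} treats stochastic games and ARRIVAL.

\section{Related work and computational complexity}
\subsection{Well-posedness and inference guarantees}
Sufficient conditions for a unique equilibrium include a Perron--Frobenius test~\cite{elghaoui}, strong monotonicity~\cite{winston}, and non-Euclidean contraction~\cite{nemon}. Each implies the determinant condition used below, as does the block-triangular class of~\cite{bor}. That condition goes back to Samelson, Thrall and Wesler~\cite{stw} for complementarity, and to Sandberg and Willson~\cite{sw} for nonlinear circuits. The supremum of the gain margins of $W$ is the reciprocal of Rump's sign-real spectral radius. His cycle bound~\cite{rump} implies that margin $6n$ gives contraction in a weighted maximum norm.

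\subsection{The complexity of P-LCP}
P-LCP is not NP-hard unless NP equals coNP~\cite{megiddo}. It belongs to the class UEOPL~\cite{ueopl} and reduces to finding the sink of a unique sink orientation~\cite{stickney}. Recent algorithms~\cite{nagy,ma} depend on the handicap of the matrix, a parameter that can be exponential in the input length.

Simple stochastic games, discounted turn-based games and generalized P-matrix complementarity all reduce to P-LCP~\cite{gr,js,two}. These are the closest precedents for Theorem~\ref{thm:reduce}. Their nonlinearities are maxima and minima of explicitly listed affine functions. Approximating the value of a Shapley game is known to lie in UEOPL~\cite{monotone}. So is ARRIVAL~\cite{arrival,cls}, which also reduces to an $\ell_1$ contraction~\cite{hasle}. We know of no earlier reduction of either problem to P-LCP.

\subsection{Antecedents of the constructions}
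Writing a piecewise-linear circuit as a complementarity problem is standard; see Mehta~\cite{mehta}. Storing bits in a number with a large base is a device of Siegelmann and Sontag~\cite{ss}. Making an arbitrary function monotone through a few local queries is the subject of monotonicity reconstruction~\cite{saks}. We need a stronger property, namely monotonicity at every activation pattern. The nonsingularity condition of Definition~\ref{def:system} is the row $\mathcal W$-property of Sznajder and Gowda~\cite{sg}. Lemma~\ref{lem:cycle} is Rump's bound with a rounded constant, and we include his argument. The determinant estimate following it is a form of Carleman's inequality.

\subsection{Contribution and scope}
The new results are the compiler and its reductions, the amplification of the gain margin, and the inverse bound at large margin. We do not decide whether P-LCP has a polynomial algorithm, so the hardness statements are relative to that problem. Well-posedness is a promise, which the algorithms do not test. Networks with several equilibria, treated by the fold theorems of~\cite{bor}, are outside our scope.

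\section{The DEQ model and computational problems}\label{sec:model}
For a rational matrix $W\in\R^{n\times n}$ and a rational vector $u$, consider
\begin{equation}\label{eq:deq}
 x_i=\varphi_i\bigl((Wx+u)_i\bigr),\qquad 1\le i\le n.
\end{equation}
All secant slopes of $\varphi_i$ lie in a given rational interval $[\alpha_i,\beta_i]$, with $\alpha_i<\beta_i$. The instance has binary length $L$. Each $\varphi_i$ has an \emph{evaluator}: a deterministic algorithm that returns its value at a rational point to within $2^{-p}$, in time bounded by a fixed polynomial in $L$, $p$ and the length of the point. \emph{Inference} asks for a rational vector within $2^{-b}$ of the solution in the maximum norm. Polynomial time means bit cost polynomial in $L+b$.

\begin{definition}[Well-posedness and gain margin]
The network is well posed if $\det(I-DW)\ne0$ for every diagonal $D$ with $D_{ii}\in[\alpha_i,\beta_i]$. It has gain margin $\Gamma\ge1$ if its slope intervals lie in $[-1,1]$ and $\det(I-DW)\ne0$ whenever all $|D_{ii}|\le\Gamma$.
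\end{definition}

The first condition holds exactly when \eqref{eq:deq} has a unique solution for all inputs and all activations with the given slopes. Linear activations show necessity, and Lemma~\ref{lem:regular} gives sufficiency.

A \emph{P-matrix} is a square matrix whose principal minors are all positive. Given a rational P-matrix $M$ and a rational vector $q$, P-LCP asks for the solution of
\[
 \xi\ge0,\qquad w=M\xi+q\ge0,\qquad \xi^Tw=0.
\]
The solution exists and is unique~\cite{stw}, and it is rational. Every reduction below constructs one instance and decodes its answer, both in polynomial time.

Call an activation \emph{curved} if it is $1$-Lipschitz, has an evaluator, and is convex or concave but not affine on some interval with rational endpoints. ReLU, leaky ReLU, the absolute value, tanh, sigmoid and softplus are curved. So is GELU after division by two.

\begin{theorem}[Complexity of well-posed inference]\label{thm:main}\leavevmode
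\begin{enumerate}[label=(\roman*)]
\item Inference in well-posed networks reduces to P-LCP.
\item Fix a curved activation $\varphi$ and $0<\varepsilon<1$. Then P-LCP reduces to inference in networks that use only $\varphi$ and have gain margin $n^{1-\varepsilon}$.
\item Given a rational gain margin $\Gamma\ge4$ as part of the instance, inference has bit cost
\[
 \exp\bigl(O((n/\Gamma)^2)\bigr)\operatorname{poly}(L+b).
\]
This is polynomial when $\Gamma\ge n/\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

We prove part (i) for a larger class of equations.

\begin{definition}[Regular monotone system]\label{def:system}
A monotone system of fan-in $d$ is a map $F:\R^n\to\R^n$ of the form
\[
 F_i(x)=h_i(V_ix+v_i),\qquad V_i\in\mathbb Q^{d\times n},\quad v_i\in\mathbb Q^d.
\]
Each $h_i:\R^d\to\R$ has an evaluator, is nondecreasing in every argument, and satisfies $h_i(z+t\one)=h_i(z)+t$. Let $\mathcal V$ be the set of $n\times n$ matrices whose $i$th row is a convex combination of the rows of $V_i$. The system is regular if every matrix in $\mathcal V$ is nonsingular.
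\end{definition}

A well-posed network is a regular monotone system of fan-in two. With $y=Wx+u$, take the arguments $z_1=x_i-\alpha_iy_i$ and $z_2=x_i-\beta_iy_i$, and put
\begin{equation}\label{eq:gate}
 h_i(z_1,z_2)=\frac{\beta_iz_1-\alpha_iz_2}{\beta_i-\alpha_i}
 -\varphi_i\Bigl(\frac{z_1-z_2}{\beta_i-\alpha_i}\Bigr).
\end{equation}
Then $F_i(x)=x_i-\varphi_i(y_i)$. The slope bounds make $h_i$ nondecreasing, and $\mathcal V$ consists of the matrices $I-DW$ in the definition of well-posedness.

\begin{lemma}[Uniform invertibility]\label{lem:regular}
For a regular monotone system one can compute an integer $\ell\le\operatorname{poly}(L)$ such that $\norm{V^{-1}}_\infty\le2^\ell$ for all $V\in\mathcal V$. The system has exactly one zero $x^*$, and $\norm{x^*}_\infty\le2^\ell\norm{F(0)}_\infty$.
\end{lemma}
\begin{proof}
The set $\mathcal V$ is convex, so its determinants have one sign. By multilinearity, $\det V$ is a convex combination of the determinants obtained by selecting one row from each $V_i$. These are nonzero rationals of polynomial length. Hence $|\det V|\ge2^{-\operatorname{poly}(L)}$, and the cofactor formula bounds the inverse.

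The assumptions on $h_i$ give
\[
 \min_j(z_j-z'_j)\le h_i(z)-h_i(z')\le\max_j(z_j-z'_j).
\]
Thus $F$ is continuous, and $F(x)-F(x')=V(x-x')$ for some $V\in\mathcal V$. It follows that $\norm{x-x'}_\infty\le2^\ell\norm{F(x)-F(x')}_\infty$. So $F$ is injective with closed image. The image is open by invariance of domain, and is therefore all of $\R^n$.
\end{proof}

\section{The compiler from a bird's-eye view}\label{sec:bird}
\paragraph{Keep only the sign of each equation.}
We replace $h_i$ by a small ReLU network with nearly the same zero set. If its derivative is nonnegative and nonzero at every activation pattern, then every pattern gives the whole system a Jacobian in $\mathcal V$, up to positive row factors. This yields a P-matrix. The sizes of the derivatives play no role.

\paragraph{Make every early bit outweigh its effects.}
The network locates the zero set by binary search. Each comparison is monotone in the real inputs, but depends on earlier bits through an arbitrary circuit. We record the bits in a very large base. The direct contribution of a bit then exceeds all its indirect contributions through later bits.

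\paragraph{Compare codes without decoding them.}
Converting the recorded number back to binary would lose this dominance. We instead run a second search, which writes the other side of the comparison in the same base, and subtract. Each such step handles one more argument of $h_i$.

\section{Compilation theorems}\label{sec:compile}
\subsection{Gains and P-matrices}
A \emph{ReLU circuit} is an acyclic network of rational affine nodes and units $y\mapsto y^+=\max\{y,0\}$. A \emph{pattern} assigns an arbitrary slope in $[0,1]$ to each unit. Replace each unit by multiplication by its slope and delete all constant terms. The resulting linear map from inputs to outputs is the \emph{gain} at that pattern.

We use three immediate facts. Gains of composed circuits obey the chain rule. The difference of the outputs at two inputs is a gain applied to the difference of those inputs, as one sees by choosing secant slopes. Finally, a circuit of binary length $S$ has gain entries at most $2^{O(S)}$ in absolute value. Indeed, a sum over paths is bounded by the product of $1+|\text{weight}|$ over all edges.

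\begin{lemma}[Closing the loop]\label{lem:close}
Let $\Phi:\R^n\to\R^n$ be a ReLU circuit all of whose gains are nonsingular. One can construct in polynomial time a P-LCP instance and a rational affine map taking its solution to the zero of $\Phi$.
\end{lemma}
\begin{proof}
Eliminating the affine nodes gives
\[
 y=A\xi+Bx+c,\qquad \xi=y^+,\qquad \Phi(x)=C\xi+Ex+e,
\]
where $A$ is strictly lower triangular. The gain at a diagonal pattern $D$ is
$T(D)=E+CD(I-AD)^{-1}B$. In particular, $E=T(0)$ is invertible.

The equation $\Phi(x)=0$ says that $x=-E^{-1}(C\xi+e)$. Substitution gives $y=A'\xi+c'$, with $A'=A-BE^{-1}C$. The condition $\xi=y^+$ is then the complementarity problem with matrix $I-A'$, vector $-c'$, and $w=\xi-y$.

Taking the two Schur complements of one block matrix, and using $\det(I-AD)=1$, we obtain
\[
 \det T(D)=\det\begin{pmatrix}I-AD&-B\\ CD&E\end{pmatrix}
 =\det E\,\det(I-A'D).
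\]
So $\det(I-A'D)$ never vanishes on the cube of patterns. It equals one at $D=0$, and is therefore positive throughout. Its values at the vertices are the principal minors of $I-A'$.
\end{proof}

\subsection{Binary search with nonnegative gains}
Put $\clip(y)=1-(1-y^+)^+$. This circuit returns $0$ for $y\le0$ and $1$ for $y\ge1$. Each of its gains is a product of two slopes, and so lies in $[0,1]$.

Let $\mathcal G=\{1,\ldots,2^p-1\}$. We identify an integer $0\le k<2^p$ with its bits $k_1,\ldots,k_p$, most significant first. For an integer base $\rho\ge2$, write
\[
 \code k=\sum_{j=1}^p\rho^{p-j}k_j.
\]
This is a strictly increasing integer-valued function of $k$.

Let $Q(z;k,\pi)$ be a scalar ReLU circuit with three groups of inputs, where $k$ has $p$ coordinates. Define a circuit using $p$ copies of $Q$ by
\begin{equation}\label{eq:search}
 \begin{aligned}
 g_j&=\clip Q\bigl(z;(g_1,\ldots,g_{j-1},1,0,\ldots,0),\pi\bigr),\\
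 \Search_Q(z;\pi)&=\sum_{j=1}^p\rho^{p-j}g_j.
 \end{aligned}
\end{equation}
At a given $(z,\pi)$, call $k\in\mathcal G$ \emph{accepted} if $Q(z;k,\pi)\ge1$, and \emph{rejected} if $Q(z;k,\pi)\le0$.

\begin{lemma}[Dominant search]\label{lem:search}
Suppose that, at every pattern, the gains of $Q$ in the coordinates of $z$ are nonnegative, and those in the coordinates of $k$ have absolute value at most $\Lambda\ge1$. Let $\rho\ge4\Lambda+1$.
\begin{enumerate}[label=(\alph*)]
\item At every pattern, the gains of $\Search_Q$ in the coordinates of $z$ are nonnegative.
\item Suppose every $k\in\mathcal G$ is accepted or rejected at $(z,\pi)$. Then $\Search_Q(z;\pi)=\code g$ for an integer $0\le g<2^p$. Moreover, $g$ is accepted unless $g=0$, and $g+1$ is rejected unless $g=2^p-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a pattern, which may differ between the copies of $Q$, and fix one coordinate of $z$. Let $\dot g_j$ be the gain of $g_j$ in that coordinate. The chain rule gives
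\[
 \dot g_j=e_j+\sum_{i<j}\lambda_{ji}\dot g_i,
 \qquad e_j\ge0,\quad |\lambda_{ji}|\le\Lambda.
\]
Define $\omega_p,\ldots,\omega_1$ by $\omega_i=\rho^{p-i}+\sum_{j>i}\lambda_{ji}\omega_j$. Multiplying the $j$th equation by $\omega_j$ and summing yields
\[
 \sum_j\rho^{p-j}\dot g_j=\sum_j\omega_je_j.
\]
We claim that $0<\omega_i\le2\rho^{p-i}$. If this holds for all $j>i$, then
\[
 |\omega_i-\rho^{p-i}|\le2\Lambda\sum_{j>i}\rho^{p-j}
 \le\frac{2\Lambda}{\rho-1}\,\rho^{p-i}\le\frac12\rho^{p-i}.
\]
Backward induction proves the claim, and (a) follows.

Under the hypothesis of (b), each $g_j$ is a bit and each tested vector represents an element of $\mathcal G$. Let $g$ be the integer with these bits. At the position of its last one, the tested integer was $g$, and it was accepted. At the position of its last zero, the tested integer was $g+1$, and it was rejected.
\end{proof}

\subsection{Compiling an arbitrary Boolean circuit}
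\begin{theorem}[Monotone compilation]\label{thm:compile}
Fix $d\ge0$. Let a Boolean circuit compute $\chi:\mathcal G^d\times\{0,1\}^r\to\{0,1\}$. In time polynomial in its size, $p$ and $r$, one can construct a scalar ReLU circuit $Q(z;\pi)$ on $\R^d\times\R^r$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item At every pattern, the gains of $Q$ in the coordinates of $z$ are nonnegative.
\item For each $z\in\mathcal G^d$ and $\pi\in\{0,1\}^r$, one of these alternatives holds:
\begin{align*}
 &Q(z;\pi)\ge1,\quad\text{and }\chi(z',\pi)=1\text{ for some }z'\in\mathcal G^d\text{ with }z'\le z;\\
 &Q(z;\pi)\le0,\quad\text{and }\chi(z',\pi)=0\text{ for some }z'\in\mathcal G^d\text{ with }z'\ge z.
\end{align*}
\end{enumerate}
The function $\chi$ need not be monotone.
\end{theorem}
\begin{proof}
We use induction on $d$. For $d=0$, simulate negation by $1-a$ and conjunction by $(a+a')^{\phantom+}\mapsto(a+a'-1)^+$. The resulting circuit equals $\chi$ on Boolean inputs, and (a) is vacuous.

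For $d\ge1$, write $z=(s,t)$ with $s\in\R^{d-1}$. Apply the induction hypothesis to
\[
 \chi'(s,(k,\pi))=\chi\bigl((s,2^p-k),\pi\bigr),
\]
treating the $p$ bits of $k$ as additional parameters. The value at $k=0$ is immaterial. Call the resulting circuit $Q'(s;k,\pi)$. Also define the affine circuit
\[
 Q''(\tau;k)=\tau+1-\sum_{j=1}^p2^{p-j}k_j.
\]
Choose one base $\rho$ large enough for Lemma~\ref{lem:search} to apply to both, and set
\[
 Q(s,t;\pi)=\Search_{Q'}(s;\pi)-\Search_{Q''}(2^p-t)+1.
\]
Part (a) follows from Lemma~\ref{lem:search}(a), since the two minus signs cancel in the coordinate $t$.

Now let $(s,t)\in\mathcal G^d$ and let $\pi$ be Boolean. The second search accepts exactly the integers $k\le2^p-t$ and rejects the others, so it returns $\code{2^p-t}$. By induction, Lemma~\ref{lem:search}(b) also applies to the first search. Let its output be $\code g$.

If $g\ge2^p-t$, then $Q\ge1$. Since $g\ge1$, it is accepted by $Q'$. Induction gives $s'\le s$ with $\chi((s',2^p-g),\pi)=1$, and $2^p-g\le t$. This is the first alternative.

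If $g<2^p-t$, then $Q\le0$. Since $g+1\le2^p-1$, it is rejected by $Q'$. Induction gives $s'\ge s$ with $\chi((s',2^p-g-1),\pi)=0$, and $2^p-g-1\ge t$. This is the second alternative.

Finally, if $Q'$ has binary length $S$, we may take $\log\rho=O(S+p)$. The new circuit has $p$ copies each of $Q'$ and $Q''$, and $O(p)$ output weights of $O(p(S+p))$ bits. Its length is polynomial in $S+p$. There are only $d$ induction steps.
\end{proof}

\subsection{The reduction to complementarity}
\begin{theorem}[Nonlinear equations as one P-LCP]\label{thm:reduce}
For every fixed $d$, approximating the zero of a regular monotone system of fan-in $d$ to within $2^{-b}$ reduces to P-LCP.
\end{theorem}
\begin{proof}
Take $\ell$ and $x^*$ from Lemma~\ref{lem:regular}. Put $\delta=2^{-(b+\ell+2)}$ and $z_i^*=V_ix^*+v_i$. The bound on $x^*$ lets us compute $p\le\operatorname{poly}(L+b)$ such that
\[
 R:=2^{p-1}\delta\ge\max_i\norm{z_i^*}_\infty+6\delta.
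\]
Identify $k\in\mathcal G^d$ with the grid point $\delta k-R\one$. Let $\chi_i(k)=1$ when the evaluator of $h_i$, run at that point with accuracy $\delta$, returns a nonnegative number. Unrolling the evaluator gives a Boolean circuit of polynomial size. Compile it into $Q_i$ by Theorem~\ref{thm:compile}, and define
\[
 P_i(z)=Q_i\Bigl(\frac{z+R\one}{\delta}\Bigr)-\frac12+\frac{z_1}{4R},
 \qquad \Phi_i(x)=P_i(V_ix+v_i).
\]
Every gain of $P_i$ is a nonnegative vector with positive first coordinate. Hence every gain of $\Phi$ is a positive diagonal matrix times a member of $\mathcal V$, and is nonsingular. By Lemma~\ref{lem:close}, one P-LCP gives the zero $\widehat x$ of $\Phi$.

It remains to compare $\widehat x$ with $x^*$. Round $z_i^*+3\delta\one$ down to the grid. Every grid point above the rounded point is at least $z_i^*+2\delta\one$. It therefore has $h_i\ge2\delta$ and $\chi_i=1$. The second alternative in Theorem~\ref{thm:compile}(b) is impossible, so $Q_i\ge1$ at the rounded point. Nonnegative gains make $Q_i$ nondecreasing on $\R^d$. Thus
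\[
 P_i(z_i^*+3\delta\one)\ge\tfrac14.
\]
Rounding $z_i^*-3\delta\one$ up gives, in the same way, $P_i(z_i^*-3\delta\one)\le-\tfrac14$. By continuity, $P_i(z_i^*+t_i\one)=0$ for some $|t_i|\le3\delta$.

Subtract this identity from $P_i(V_i\widehat x+v_i)=0$. For some gain $a_i$ of $P_i$,
\[
 a_i^T\bigl(V_i(\widehat x-x^*)-t_i\one\bigr)=0.
\]
Dividing by $a_i^T\one>0$ gives $V(\widehat x-x^*)=(t_1,\ldots,t_n)^T$ with $V\in\mathcal V$. Therefore $\norm{\widehat x-x^*}_\infty\le3\delta\,2^\ell\le2^{-b}$.
\end{proof}

Together with \eqref{eq:gate}, this proves Theorem~\ref{thm:main}(i). The P-matrix property used only the regularity of $\mathcal V$. Correctness of the evaluators was needed only for the final error estimate.

\section{Amplification of the gain margin}\label{sec:amplify}
A P-matrix remains nonsingular after any nonnegative diagonal matrix is added to it. We can therefore replace each complementarity condition by a long chain of maps close to the identity. Every stage stays increasing under large changes of its activation slope, while the whole chain approximates a corner exponentially well.

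\begin{theorem}[Margin amplification]\label{thm:amplify}
Fix a curved activation $\varphi$. There is a polynomial $Y$ with the following property. Given a P-LCP of length $L$ and an integer $\Gamma\ge1$, one can construct in time $\operatorname{poly}(L,\Gamma)$ a network with activation $\varphi$, gain margin $\Gamma$, and $n\le Y(L)\Gamma$ neurons. Its equilibrium, to $\operatorname{poly}(L,\Gamma)$ bits, yields the exact P-LCP solution within the same time bound.
\end{theorem}
\begin{proof}
Let $(M,q)$ have order $m$ and solution $(\xi^*,w^*)$. By Cramer's rule, we may divide $q$ by a computable power of two so that $\xi^*,w^*\in[0,1]^m$. Choose an integer $1\le\ell\le\operatorname{poly}(L)$ such that every nonzero $\xi_i^*$ is at least $2^{-\ell}$, $\norm M_\infty+2\le2^\ell$, and
\begin{equation}\label{eq:diag}
 \norm{(M+\Delta)^{-1}}_\infty\le2^\ell
 \quad\text{for all diagonal }\Delta\ge0.
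\end{equation}
For the last bound, divide row $i$ by $1+\Delta_{ii}$. The resulting determinant is a convex combination of principal minors of $M$, so the proof of Lemma~\ref{lem:regular} applies. Put $\delta=2^{-3\ell-3}$.

\emph{One stage.} Let $[a,a+\lambda]$ be an interval on which $\varphi$ is curved. Set $\kappa_0=\varphi(a)$ and $\kappa_1=\varphi(a+\lambda)-\varphi(a)$, so that $|\kappa_1|\le\lambda$. For a suitable sign $\sigma$, the function
\[
 f(z)=\sigma\bigl(\varphi(a+\lambda z)-\kappa_0-\kappa_1z\bigr)
\]
is concave on $[0,1]$, vanishes at both ends, and is not identically zero there. Hence $f(z)\ge c\min\{z,1-z\}$ on that interval, with $c=2f(1/2)>0$.

Let $\theta=1/(4\lambda\Gamma)$ and $h(z)=z+\theta f(z)$. If the activation is given any slope $s\in[-\Gamma,\Gamma]$, the stage has slope
\begin{equation}\label{eq:stage}
 1+\theta\sigma(\lambda s-\kappa_1)\in[1/2,3/2].
\end{equation}
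In particular, $h$ is increasing. It fixes $0$ and $1$, and satisfies
\[
 h(z)\ge(1+c\theta)z\ \text{ on }[0,\tfrac12],\qquad
 1-h(z)\le(1-c\theta)(1-z)\ \text{ on }[\tfrac12,1].
\]
Thus its $N$th iterate satisfies $h^N(\delta)\ge1-\delta$ for a computable $N=O(\Gamma\ell)$. The implied constant depends only on $\varphi$.

Replace $\kappa_0,\kappa_1$ by rational approximations, keeping $|\kappa_1|\le\lambda$, and let $G$ be the $N$th iterate of the modified stage. Bound \eqref{eq:stage} still holds, so $G$ is increasing on $\R$. Errors grow by at most $3/2$ per stage. Hence $O(N+\ell)$ bits ensure $|G-h^N|\le\delta$ on $[0,1]$.

\emph{The network.} Take neurons $x^0,\ldots,x^{N-1}\in\R^m$ and auxiliary vectors $z^0,\ldots,z^N\in\R^m$, subject to
\begin{align}
 z^{k+1}&=z^k+\theta\sigma(x^k-\kappa_0\one-\kappa_1z^k),
 \qquad Mz^0+q-\one+z^N=0,\label{eq:linear}\\
 x^k&=\varphi(a\one+\lambda z^k).\label{eq:neurons}
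\end{align}
The matrix $M+(1-\theta\sigma\kappa_1)^NI$ is invertible by \eqref{eq:diag} and \eqref{eq:stage}. So \eqref{eq:linear} determines every $z^k$ as a rational affine function of $x$, with coefficients of length $\operatorname{poly}(L,\Gamma)$. Substitution in \eqref{eq:neurons} gives a network $x=\varphi(Wx+u)$ with $n=mN=O(m\ell\Gamma)$ neurons.

\emph{The margin.} Suppose $\dot x=DW\dot x$ with all $|D_{ii}|\le\Gamma$. Let $\dot z^k$ be the linear part of $z^k$ applied to $\dot x$. Then $\dot x^k=\lambda D^k\dot z^k$, where $D^k$ is the $k$th diagonal block of $D$. By \eqref{eq:stage}, $\dot z^N=\Delta\dot z^0$ for a positive diagonal $\Delta$. The last equation in \eqref{eq:linear} gives $(M+\Delta)\dot z^0=0$. All $\dot z^k$ therefore vanish, and so does $\dot x$.

\emph{Decoding.} At the equilibrium, $z^0$ is a zero of
\[
 \Psi(z)=Mz+q-\one+G(z),
\]
with $G$ acting componentwise. For each $i$ there is $z_i'\in[0,1]$ with
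\[
 |z_i'-\xi_i^*|\le\delta,\qquad |1-G(z_i')-w_i^*|\le2\delta.
\]
If $w_i^*\le\delta$, take $z_i'=\max\{\xi_i^*,\delta\}$. Otherwise $\xi_i^*=0$, and $1-h^N$ takes the value $w_i^*$ somewhere on $[0,\delta]$.

It follows that $\norm{\Psi(z')}_\infty\le(\norm M_\infty+2)\delta\le2^\ell\delta$. Since $G$ is increasing, $\Psi(z')=(M+\Delta)(z'-z^0)$ for a diagonal $\Delta\ge0$. Now \eqref{eq:diag} gives
\[
 \norm{z^0-\xi^*}_\infty\le(2^{2\ell}+1)\delta\le2^{-\ell-2}.
\]
Polynomially many bits of $x$ determine $z^0$ to within $2^{-\ell-3}$. Comparison with $2^{-\ell-1}$ then identifies the support of $\xi^*$, and one rational linear system gives $\xi^*$ exactly.
\end{proof}

Take $Y$ integer-valued and $\Gamma=Y(L)^{\lceil1/\varepsilon\rceil}$. Then $n\le\Gamma^{1+\varepsilon}$, so $n^{1-\varepsilon}\le\Gamma$. This proves Theorem~\ref{thm:main}(ii).

\section{Certified continuation at large margin}\label{sec:large}
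\subsection{An inverse bound from the margin alone}
\begin{lemma}[Balancing, after Rump]\label{lem:cycle}
If $W$ has rational gain margin $\Gamma$, one can compute in polynomial time a positive rational diagonal matrix $S$ such that every entry of $S^{-1}WS$ has absolute value at most $6/\Gamma$.
\end{lemma}
\begin{proof}
Suppose $\mu>0$ is at least the geometric mean of the weights $|W_{ij}|$ along every directed cycle, loops included. Let $s_i$ be the largest product of the numbers $|W_{jk}|/\mu$ along a walk starting at $i$, where the empty walk has product one. The maximum is attained on a simple path, and $|W_{ij}|s_j\le\mu s_i$. For rational $\mu$, the Bellman--Ford recursion computes these numbers. It suffices to show that $\mu=6/\Gamma$ is allowed.

If no cycle has a nonzero product, there is nothing to prove. Otherwise let $\mu$ be the largest geometric mean, attained on the simple cycle $1\to2\to\cdots\to k\to1$. With $S=\operatorname{diag}(s_i)$, the entries of $B=S^{-1}WS/\mu$ have absolute value at most one. Those on the cycle have absolute value exactly one.

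Define $\xi$, supported on $\{1,\ldots,k\}$, with $|\xi_j|=3^{-j}$. Choose the signs successively so that $B_{i,i+1}\xi_{i+1}$ and $\sum_{j\le i}B_{ij}\xi_j$ do not have opposite signs. For $i<k$,
\[
 |(B\xi)_i|\ge3^{-(i+1)}-\sum_{j>i+1}3^{-j}\ge|\xi_i|/6.
\]
Also $|(B\xi)_k|\ge1/3-1/6\ge|\xi_k|/6$. Put $D_{ii}=\xi_i/(\mu(B\xi)_i)$ for $i\le k$, and $D_{ii}=0$ otherwise. Then $(I-DW)S\xi=0$ and $|D_{ii}|\le6/\mu$. The margin forces $\mu<6/\Gamma$.
\end{proof}

\begin{proposition}[Inverse certificate]\label{prop:inverse}
Let $\Gamma\ge4$ and $\nu=n/\Gamma$, and let $A=S^{-1}WS$ be the balanced matrix. For every diagonal $D$ with all $|D_{ii}|\le2$,
\[
 \norm{(I-DA)^{-1}}_2\le K:=\exp\bigl(\tfrac12+16\nu+72\nu^2\bigr).
\]
\end{proposition}
\begin{proof}
The function $\det(I-DA)$ is affine in each $D_{ii}$ and positive on $[-\Gamma,\Gamma]^n$. Moving one coordinate from zero to a point of $[-2,2]$ therefore multiplies it by at least $1-2/\Gamma$. Hence $\det(I-DA)\ge(1-2/\Gamma)^n\ge e^{-4\nu}$.

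Both $\norm{DA}_F$ and $|\operatorname{tr}DA|$ are at most $12\nu$. Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $I-DA$. Since $\sigma\le e^{(\sigma^2-1)/2}$,
\[
 \prod_{j<n}\sigma_j
 \le\exp\Bigl(\frac{\norm{I-DA}_F^2-(n-1)}2\Bigr)
 \le\exp\bigl(\tfrac12+12\nu+72\nu^2\bigr).
\]
Dividing the determinant by this product gives $\sigma_n\ge1/K$.
\end{proof}

\subsection{A finite tracker for Lipschitz activations}
The tracker of~\cite{bor} requires a bound on second derivatives. We obtain one by smoothing the activations at the scale of the current residual.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
In balanced coordinates the residual is $F(x)=x-\psi(Ax)$, where $\psi_i(y)=\varphi_i(s_iy+u_i)/s_i$ is $1$-Lipschitz. Also $\norm A_2\le6\nu$. Secant slopes and Proposition~\ref{prop:inverse} give
\begin{equation}\label{eq:error}
 \norm{x-x^*}_2\le K\norm{F(x)}_2.
\end{equation}
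Given $x$ and a dyadic $r$ with $\norm{F(x)}_2\le r$, we show how to halve this bound.

Put $\eta=r/(16n)$. Sample $\psi_i$ at multiples of $\eta$ with error at most $\eta/2$, interpolate linearly, and average over a centered window of length $\eta$. The resulting function $\widetilde\psi_i$ is within $2\eta$ of $\psi_i$. Its derivative is bounded by two and is $(4/\eta)$-Lipschitz. Its value and derivative at a point require only a constant number of samples.

The corresponding residual $\widetilde F$ is uniformly within $r/8$ of $F$. Its Jacobian $J$ has inverse norm at most $K$ and is $H$-Lipschitz, with $H=144\nu^2/\eta$. Follow the residual homotopy by the steps
\[
 x\longmapsto x-\tau J(x)^{-1}\widetilde F(x),
\]
where $\tau$ is dyadic, at most $\min\{1,(2rHK^2)^{-1}\}$, and within a constant factor of that number. If $e=\norm{\widetilde F(x)}_2\le2r$, Taylor's formula bounds the next residual by
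\[
 (1-\tau)e+\tfrac12H\tau^2K^2e^2\le(1-\tau/2)e.
\]
Round each iterate so that $\widetilde F$ changes by at most $\tau r/32$. By induction, the residual after $j$ steps is at most $(1-\tau/2)^j(9r/8)+r/16$, which stays below $2r$. After $\lceil6/\tau\rceil=O(1+n\nu^2K^2)$ steps it is at most $r/8$. Then $\norm{F(x)}_2\le r/2$.

Start at zero. By \eqref{eq:error}, $\operatorname{poly}(L+b)$ halvings give the required accuracy after multiplication by $S$. The same inequality keeps the iterates within $3Kr$ of $x^*$. Since $\log K=O(n^2)$, all rounded numbers have polynomial length. The total cost is $K^2\operatorname{poly}(L+b)$.
\end{proof}

\subsection{An exponential obstruction to the inverse certificate}
Theorem~\ref{thm:amplify} gives a conditional limit for all algorithms. For the inverse certificate, a limit holds unconditionally.

\begin{proposition}[No uniformly good scaling]\label{prop:ring}
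Let $n=2m\ge4$, $\Gamma\ge1$ and $\theta=1/(2\Gamma)$. Put $W_{kj}=\theta/2$ for $j<k$, and $W_{kj}=-\theta/2$ otherwise. Then $W$ has gain margin $\Gamma$, but for every positive diagonal $S$,
\[
 \max_{D_{ii}=\pm1}\norm{S^{-1}(I-DW)^{-1}S}_2
 \ge\tfrac12\theta(1+\theta)^{m-1}.
\]
\end{proposition}
\begin{proof}
For $z=W\xi$, set $z_{n+1}=-z_1$. Then $z_{k+1}=z_k+\theta\xi_k$ for all $k\le n$. The equation $(I-DW)\xi=f$ gives
\[
 z_{k+1}=(1+\theta D_{kk})z_k+\theta f_k.
\]
If all $|D_{kk}|\le\Gamma$, then $\Pi=\prod_k(1+\theta D_{kk})$ is positive. For $f=0$ we get $(1+\Pi)z_1=0$, and hence $\xi=0$. This proves the margin.

Let $D$ be $+1$ on the first $m$ coordinates and $-1$ on the rest, so that $\Pi\le1$. For $f=e_1$ the recurrence gives $|\xi_{m+1}|=\theta(1+\theta)^{m-1}/(1+\Pi)$. With $-D$ and $f=e_{m+1}$, it gives the same value for $|\xi_1|$. A diagonal similarity preserves the product of these two entries of the respective inverses. One of them therefore remains at least that large.
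\end{proof}

At $\Gamma=n^{1-\varepsilon}$ this bound is $\exp(\Omega(n^\varepsilon))$. With the absolute value as activation, both patterns occur at equilibria for suitable inputs. The matrix has no zero entries, so it has no nontrivial block-triangular form.

\section{Stochastic game and ARRIVAL extensions}\label{sec:ext}
\subsection{Games with simultaneous moves}
A Shapley game~\cite{shapley} has rational rewards $r_s(a,a')$, transition probabilities $P_s(t\mid a,a')$, and a discount factor $0\le\gamma<1$, all encoded in binary. Its value vector is the solution of
\[
 x_s=\val\Bigl(r_s(a,a')+\gamma\sum_tP_s(t\mid a,a')x_t\Bigr)_{a,a'},
\]
where $\val$ is the value of a zero-sum matrix game. The solution can be irrational even with two actions per player.

\begin{corollary}[Shapley games]\label{cor:shapley}
Fix $d$. For games in which every state has at most $d$ action pairs or at most $d$ successors, approximating the value vector to within $2^{-b}$ reduces to P-LCP.
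\end{corollary}
\begin{proof}
At a state with few action pairs, use the arguments
\[
 z_{aa'}=x_s-r_s(a,a')-\gamma\sum_tP_s(t\mid a,a')x_t
\]
and the function $h_s(z)=-\val(-z)$. At a state with few successors, use $z_t=x_s-\gamma x_t$ and
\[
 h_s(z)=-\val\Bigl(r_s(a,a')-\sum_tP_s(t\mid a,a')z_t\Bigr)_{a,a'}.
\]
In either case $h_s=0$ is the value equation. The function $h_s$ is nondecreasing, commutes with adding a constant, and is evaluated by linear programming. Pad with unused copies of an argument to reach fan-in $d$. Every member of $\mathcal V$ has the form $I-\gamma P$ with $P$ stochastic, and is nonsingular. Apply Theorem~\ref{thm:reduce}.
\end{proof}

\subsection{Switching networks}
An ARRIVAL instance~\cite{arrival}, in its standard terminating form, has two terminals and $m$ other vertices. Each nonterminal has a first and a second successor, and has a directed path to a terminal. A train starts at a given nonterminal. It leaves each vertex by the first and second successor alternately. The question is whether it stops at a designated target terminal.

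\begin{corollary}[ARRIVAL]\label{cor:arrival}
ARRIVAL reduces to P-LCP.
\end{corollary}
\begin{proof}
We use a discounted flow equation, following the contraction formulation of~\cite{hasle}. The train stops, because otherwise the set of vertices visited infinitely often would be closed under both successors and would contain a terminal. No configuration repeats, so its vector of visit counts satisfies $\norm{y^*}_1\le m2^m$.

For $j=1,2$, let column $v$ of the $m\times m$ matrix $P_j$ indicate the $j$th successor of $v$, and let it be zero if that successor is terminal. Let $t_j$ indicate the vertices whose $j$th successor is the target. Let $\varphi$ interpolate $k\mapsto\lceil k/2\rceil$ linearly; its slopes lie in $[0,1]$. Define
\[
 T(y)=P_1\varphi(y)+P_2(y-\varphi(y)),\qquad
 o(y)=t_1^T\varphi(y)+t_2^T(y-\varphi(y)).
\]
If $e$ indicates the start, then $y^*=e+T(y^*)$, and $o(y^*)\in\{0,1\}$ is the answer.

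Put $\gamma=1-1/(4m2^m)$ and consider $y=e+\gamma T(y)$. With $x=\varphi(y)$, this is a network \eqref{eq:deq} with
\[
 W=\gamma(I-\gamma P_2)^{-1}(P_1-P_2),\qquad u=(I-\gamma P_2)^{-1}e.
\]
For a diagonal $D$ with entries in $[0,1]$, the matrix $B=P_1D+P_2(I-D)$ is nonnegative with column sums at most one. So $\det(I-DW)=\det(I-\gamma B)/\det(I-\gamma P_2)\ne0$, and the network is well posed.

Take $D$ to be the secant slopes between $y$ and $y^*$, and put $t^T=t_1^TD+t_2^T(I-D)$. Then
\[
 (I-\gamma B)(y^*-y)=(1-\gamma)T(y^*)\ge0,\qquad
 0\le t^T\le\one^T(I-\gamma B).
\]
The first relation gives $y^*\ge y$. Consequently
\[
 0\le o(y^*)-o(y)=t^T(y^*-y)\le(1-\gamma)\norm{T(y^*)}_1\le\tfrac14.
\]
Polynomially many bits of the equilibrium decide the instance, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

By Theorem~\ref{thm:main}(ii), both problems also reduce to inference in tanh networks with margin $n^{1-\varepsilon}$. By~\cite{stickney}, both reduce to finding the sink of a unique sink orientation.

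\subsection{Summary of the guarantees}
\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
problem & promise & result\\
\midrule
monotone system & regular, fixed fan-in & reduces to P-LCP\\
DEQ, arbitrary evaluators & well posed & equivalent to P-LCP\\
DEQ, one curved activation & margin $n^{1-\varepsilon}$ & equivalent to P-LCP\\
DEQ, arbitrary evaluators & margin $n/\sqrt{\log n}$ & polynomial bit cost\\
Shapley game & bounded actions or successors & reduces to P-LCP\\
ARRIVAL & none & reduces to P-LCP\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
Inference in well-posed equilibrium networks is a single computational problem, whichever standard activation is used. It has polynomial bit complexity if and only if P-LCP does. Hence the quantitative promises in existing DEQ guarantees cannot be replaced by well-posedness, even with gain margin $n^{1-\varepsilon}$, without solving P-LCP. At margin $n/\sqrt{\log n}$ they can be replaced, because the margin itself supplies an inverse certificate.

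The equivalence also shows that P-LCP can express nonlinear equations whose gates are specified only by programs. The size of our compiler grows exponentially with the fan-in. Whether Shapley games with unbounded numbers of actions and successors reduce to P-LCP is left open.

\end{document}
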